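# Boundary Kernels of Unbounded Order for Nonparametric Curve Estimation

Claude

*Autonomous unpublished manuscript*

We give integrated bias and variance theorems for the pseudo-spline kernels of Messer and Goldstein that are uniform in the order of the kernel, and we embed these kernels in a larger class with compactly supported members. For equally spaced regression with Gaussian errors, kernels from this class attain the exact asymptotic minimax integrated mean square error (IMSE) for every fixed derivative. This holds over a scale of classes of infinitely differentiable, nonperiodic functions defined by a known Fourier weight. The risk is the sum of an interior term and an explicit boundary term. For the weight $\exp(2\gamma|\omega|^\alpha)$, $0<\alpha<1$, and the $\nu$th derivative, the boundary term dominates exactly when $2\nu\alpha>1$. The minimax constants for $\alpha=1$ are also found.

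*Key words and phrases.* Boundary kernel, derivative estimation, Gevrey class, Green's function, minimax constant.

## 1. Introduction

We consider estimation of a curve $f$ on $[0,1]$, or of one of its derivatives, from observations

$$y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n. \tag{1}$$

The errors are independent, with mean zero and variance $\sigma^2>0$. A kernel $K(x,t)$ gives the estimate

$$\tilde f_\nu(x)=\frac1n\sum_{i=1}^n y_iK^{(\nu,0)}(x,x_i) \tag{2}$$

of $f^{(\nu)}(x)$, where superscripts denote partial derivatives.

Messer and Goldstein (1993), hereafter MG, constructed a "pseudo-spline" kernel for each order $p$. It consists of a translation kernel and one correction for each endpoint, and the bandwidth $b$ enters only by scaling. Their main result is their Theorem 3.3, which rests on their Theorems 3.1 and 3.2. It states that for $f\in C^p$ the integrated squared bias is $o(b^{2(p-\nu)})$, while the integrated variance is to first order that of the translation kernel. The boundary therefore costs nothing asymptotically.

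The constants in that theorem depend on $p$ in an unspecified way. To exploit infinite differentiability the order has to grow with $n$, and we show that the conclusion then changes. Our results are as follows.

1. For the pseudo-spline kernel with $p>\nu$ and $b\le 1/(2p)$, we bound the integrated bias and expand the integrated variance to two terms. The remainders are exponentially small in $1/(pb)$, with constants free of $p$.
2. One formula corrects every smooth, rapidly decreasing, even kernel whose Fourier transform lies in $[0,1)$. If the kernel is supported in $[-1,1]$, the result is exactly a Green's function.
3. For Gaussian errors and the smoothness classes satisfying (10) below, we find the exact asymptotic minimax IMSE of every derivative. One sequence of the new kernels attains it for all $\nu$. The boundary can determine the rate of convergence, whatever estimator is used.
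4. For a class of functions analytic in a strip, where (10) fails, we find the exact constants in terms of elliptic integrals.

Equivalent kernels for splines go back to work such as Silverman (1984). After MG the theory was extended to nonuniform designs by Nychka (1995) and Eggermont and LaRiccia (2006), and to penalized splines by Schwarz and Krivobokova (2016), in each case for fixed order. Exact minimax IMSE for Sobolev classes is due to Pinsker (1980) and, for nonperiodic regression, Nussbaum (1985). There the boundary affects only lower order terms; see Allard (2025) for general domains.

For infinitely smooth functions, exact constants without a boundary were obtained by Golubev, Levit and Tsybakov (1996) and Lepski and Levit (1998). The closest work on an interval concerns analytic functions. Ibragimov (2001) obtained rates, which show endpoint effects in strong norms, and Artiles and Levit (2003) obtained exact pointwise results by polynomial methods. When $\nu=0$, the minimax IMSE for the usual weights can be deduced from Pinsker's theorem and the eigenvalue asymptotics of Widom (1964), and we claim no novelty for those constants. For $\nu\ge1$ the loss and the smoothness constraint cannot be diagonalized together with the noise. To our knowledge the exact risks in this case, and the transition at $2\nu\alpha=1$, are new.

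The following sketch explains the boundary term. A kernel of high order $p$ has height about $1/b$ in the interior. At an endpoint it develops a spike of height about $p/b$ and width $b/p$. The spike contributes $(p/b)^{2\nu}/n$ to the integrated variance, which competes with the interior contribution $b^{-2\nu-1}/n$. We prove that the spike has a universal shape, and that its height cannot be reduced beyond an explicit limit.

Section 2 gives the formula for the kernel, and Section 3 states the main theorems. Section 4 identifies the kernel as a Green's function. Section 5 compares the old and new kernels on Gevrey classes. Proofs are collected in Section 6.

## 2. Formula for the kernel

### 2.1. The general formula

Write $\hat k(\omega)=\int k(x)e^{-i\omega x}dx$. Call $k$ *regular* if it is an even Schwartz function with $0\le\hat k<1$. Put

$$u=-\log(1-\hat k),\qquad c(x)=\frac1{2\pi}\int u(\omega)e^{i\omega x}d\omega,\qquad g=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,c_+^{*j}, \tag{3}$$

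where $c_+=c1_{[0,\infty)}$. Convolution is a bounded bilinear map on each Sobolev space $W^{m,1}(0,\infty)$. Hence $g$ is smooth on $[0,\infty)$, with integrable derivatives. Define

$$B(x,t)=\int_0^\infty g(x+s)g(t+s)\,ds,$$

$$K_b(x,t)=\frac1b\left\{k\Big(\frac{x-t}b\Big)+B\Big(\frac xb,\frac tb\Big)+B\Big(\frac{1-x}b,\frac{1-t}b\Big)\right\}. \tag{4}$$

We write $K$ for $K_1$. Replacing $k$ by $b^{-1}k(\cdot/b)$ rescales $c$ and $g$ in the same way, and turns $K$ into $K_b$. The kernel corrected only on the left is $K^+(x,t)=k(x-t)+B(x,t)$, for $x,t\ge0$.

Formula (3) is the classical Wiener–Hopf factorization [Krein (1958)]. Indeed $1-\hat g=\exp(-\hat c_+)$, so $|1-\hat g|^2=1-\hat k$. Equivalently,

$$k(x)=g(x)-\int_0^\infty g(x+s)g(s)\,ds,\qquad x\ge0. \tag{5}$$

Let $Hf=f-g*f$, and let $P$ be multiplication by $1_{(0,\infty)}$. Then $H$ is a contraction on $L^2(\mathbb R)$, and $K^+=1-HPH^*$ as an operator on the half-line. Also

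$$K^+(x,0)=g(x),\qquad(\partial_x+\partial_t)K^+(x,t)=-g(x)g(t). \tag{6}$$

In particular $K^+(0,0)=c(0)$, which is the filtering error formula of Yovits and Jackson (1955).

### 2.2. The pseudo-spline kernel

The MG kernel has $\hat k=1/(1+\omega^{2p})$. It is not regular, but the same formulas apply. Let $\rho_1,\dots,\rho_p$ be the roots of $1+(-1)^pz^{2p}$ with positive real part, so that $|\rho_j|=1$ and $\operatorname{Re}\rho_j=\sin((2j-1)\pi/2p)$. With $Q(z)=\prod_j(z+\rho_j)$,

$$c(x)=\sum_{j=1}^p\frac{1-e^{-\rho_jx}}x\quad(x>0),\qquad 1-\int_0^\infty g(x)e^{-zx}dx=\frac{z^p}{Q(z)}. \tag{7}$$

To see this, note that the sum has Laplace transform $\log\{Q(z)/z^p\}$, whose real part on the imaginary axis is $u/2$. It follows that $c(0)=1/\sin(\pi/2p)$, and that $|c^{(j)}|\le p$ on $(0,\infty)$ for every $j$.

We check that (4) is the kernel of MG. For $f\in C_c^\infty(0,\infty)$, solve $Q(D)w=H^*f$ on $(0,\infty)$ with zero initial data, where $D=d/dx$. Then

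$$w+(-1)^pw^{(2p)}=(-1)^pf^{(p)},$$

and $h=K^+f=f-w^{(p)}$ satisfies $h^{(p)}=(-1)^pw$. Thus $h$ is the decaying solution of

$$(-1)^ph^{(2p)}+h=f,\qquad h^{(j)}(0)=0\quad(p\le j<2p). \tag{8}$$

The left boundary term of MG is by construction the one that turns $k(x-t)$ into the Green's function of (8), so it equals $B$. For example, when $p=2$ the whole correction is generated by $g(x)=\sqrt2e^{-x/\sqrt2}\cos(x/\sqrt2)$.

## 3. Properties of the kernel

Throughout, $\nu\ge0$ is a fixed integer. Set

$$A_0=0,\qquad A_\nu=\frac1{\nu(2\nu-1)\{(\nu-1)!\}^2}\quad(\nu\ge1).$$

The first two theorems concern the pseudo-spline kernel. In them $C$ is a sufficiently large constant depending only on $\nu$, and

$$e_{p,b}=(2p/b)^C\exp\{-1/(4pb)\}.$$

**Theorem 3.1.** *For all $p>\nu$, $0<b\le1/(2p)$ and $f\in C^p[0,1]$, the pseudo-spline kernel satisfies*

$$\Big\|\int_0^1K_b^{(\nu,0)}(\cdot,t)f(t)\,dt-f^{(\nu)}\Big\|_2\le Cp^{(\nu-1/2)_+}b^{p-\nu}\|f^{(p)}\|_2+e_{p,b}\sum_{j<p}\|f^{(j)}\|_\infty .$$

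**Theorem 3.2.** *For the same $p$ and $b$,*

$$\left|\int_0^1\!\!\int_0^1\big(K_b^{(\nu,0)}\big)^2\,dt\,dx-\frac{(2p-2\nu-1)\,b^{-2\nu-1}}{4p^2\sin\{(2\nu+1)\pi/2p\}}-W_{p,\nu}\,b^{-2\nu}\right|\le e_{p,b},$$

*where $W_{p,\nu}=2(1-\nu/p)\int_0^\infty x\,g^{(\nu)}(x)^2dx$. Moreover $W_{p,0}=p/2$, and for $\nu\ge1$,*

$$W_{p,\nu}\sim A_\nu(2p/\pi)^{2\nu}\qquad(p\to\infty).$$

**Remark 1.** Suppose $bp\log(2p)\to0$, so that $e_{p,b}\to0$. For $\nu\ge1$, the first-order variance formula of MG then remains valid if and only if $bp^{2\nu}\to0$. The value $p/2$ agrees with the known two-term eigenvalue asymptotics of the spline penalty; see Nazarov (2007).

We turn to optimality. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing, and continuously differentiable on $(0,\infty)$. For $L>0$, let $\mathcal F(\psi,L)$ consist of the restrictions to $[0,1]$ of real functions $F$ on the line with

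$$\|F\|_\psi^2=\frac1{2\pi}\int|\hat F(\omega)|^2e^{2\psi(|\omega|)}d\omega\le L^2. \tag{9}$$

The main theorem assumes that

$$\frac{\omega\psi'(\omega)}{\log\omega}\to\infty,\qquad\frac{\psi(\omega)}\omega\to0\qquad(\omega\to\infty). \tag{10}$$

This covers $\psi=\gamma\omega^\alpha$ for $0<\alpha<1$, and also quasi-analytic classes such as $\psi=\omega/\log(e+\omega)$. Define $\Omega=\Omega_n$ and $\Lambda=\Lambda_n$ by

$$2\psi(\Omega)=\log n,\qquad\Lambda=\frac1\pi\int_0^\Omega\{\log n-2\psi(\omega)\}\,d\omega .$$

Let $R_{n,\nu}$ be the infimum, over all estimators $\tilde f$, of $\sup_{f\in\mathcal F(\psi,L)}E\int_0^1(\tilde f-f^{(\nu)})^2$. Let $R_{n,\nu}(x)$ be the corresponding minimax mean square error at the point $x$. Finally put

$$\mathcal J(x,t)=\int_0^1J_0(2\sqrt{sx})\,J_0(2\sqrt{st})\,ds.$$

Up to scale, this is the Bessel kernel of order zero from random matrix theory [Tracy and Widom (1994)].

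**Theorem 3.3.** *Consider model (1) with Gaussian errors, and assume (10). For each $\nu\ge0$,*

$$R_{n,\nu}\sim\frac{\sigma^2}n\left\{\frac{\Omega^{2\nu+1}}{\pi(2\nu+1)}+A_\nu\Lambda^{2\nu}\right\}. \tag{11}$$

*For fixed $x\in(0,1)$ and fixed $z\ge0$,*

$$R_{n,\nu}(x)\sim\frac{\sigma^2\Omega^{2\nu+1}}{\pi(2\nu+1)n},\qquad R_{n,\nu}(z/\Lambda)\sim\frac{\sigma^2\Lambda^{2\nu+1}}n\,\mathcal J^{(\nu,\nu)}(z,z). \tag{12}$$

*There are regular kernels $k_n$, depending only on $\psi$ and with supports shrinking to $\{0\}$, for which the estimate (2), with $K$ given by (4) at $b=1$, attains all these risks.*

**Remark 2.** The upper bounds do not use normality. The shape of $k_n$ changes with $n$, and we do not consider adaptation to unknown $\psi$.

The second condition in (10) cannot be dropped. Let $\mathbf K(\kappa)$ denote the complete elliptic integral of the first kind with modulus $\kappa$.

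**Theorem 3.4.** *Let the errors be Gaussian and $\psi(\omega)=\gamma\omega$, $\gamma>0$. Put $\kappa=\tanh(\pi/4\gamma)$ and $\kappa'=(1-\kappa^2)^{1/2}$. Then*

$$R_{n,0}\sim\frac{\sigma^2\,\mathbf K(\kappa)\log n}{\pi\,\mathbf K(\kappa')\,n},\qquad R_{n,\nu}\sim\frac{\sigma^2A_\nu}n\left\{\frac{\pi(\log n)^2}{16\gamma\kappa\,\mathbf K(\kappa')^2}\right\}^{2\nu}\quad(\nu\ge1).$$

**Remark 3.** The expression in braces equals $\Lambda M^2/\kappa$, where $M>\sqrt\kappa$ is the arithmetic–geometric mean of $1$ and $\kappa$. So (11) understates the risk for $\nu\ge1$. The estimator that we use for Theorem 3.4 is not local.

## 4. The Green's function

For regular $k$ and an interval $I$, consider the smoothing problem

$$\min_h\ \int_I(f-h)^2+\frac1{2\pi}\int|\hat h|^2\,\frac{1-\hat k}{\hat k}\,d\omega,$$

where $h$ ranges over functions on the line. Let $T$ be the convolution operator with symbol $\hat k/(1-\hat k)$, and let $T_I$ be its compression to $L^2(I)$. On $I$ the solution is $T_I(1+T_I)^{-1}f$. We call the kernel of this operator the Green's function of the problem.

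MG showed that their kernel is exponentially close to the Green's function of the spline problem. For compactly supported $k$ there is no error at all.

**Theorem 4.1.** *If $k$ is regular, then $K^+$ is the Green's function for $I=(0,\infty)$. If in addition $k$ vanishes outside $[-r,r]$, where $r\le1$, then $g$ vanishes outside $[0,r]$ and $K$ is the Green's function for $I=(0,1)$. In that case $0\le K\le1$ as an operator.*

This is a form of the classical inversion formulas of Krein (1958) and Gohberg and Semencul (1972). A short proof is included in Section 6.

## 5. Comparison on Gevrey classes

Take $\psi=\gamma\omega^\alpha$ with $\gamma>0$ and $0<\alpha<1$. Then

$$\Omega=\Big(\frac{\log n}{2\gamma}\Big)^{1/\alpha},\qquad\Lambda=\frac{\alpha\,\Omega\log n}{\pi(1+\alpha)},$$

and (11) has three regimes.

| Case | Order of $nR_{n,\nu}$ | Source of the risk |
|---|---|---|
| $2\nu\alpha<1$ | $(\log n)^{(2\nu+1)/\alpha}$ | interior |
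| $2\nu\alpha=1$ | $(\log n)^{(2\nu+1)/\alpha}$ | interior and boundary |
| $2\nu\alpha>1$ | $(\log n)^{2\nu(1+\alpha)/\alpha}$ | boundary |

The original kernel can be evaluated in the same setting.

**Corollary 5.1.** *Let $\alpha<1/2$, $p=\lceil(\alpha/2)\log n\rceil$ and $b=(\alpha\gamma/p)^{1/\alpha}$. The maximum IMSE over $\mathcal F(\psi,L)$ of the pseudo-spline estimate is asymptotic to the right side of (11) with $\Lambda$ replaced by $(1+\alpha)\Lambda$.*

For $\alpha<1/2$ and Gaussian errors, the MG estimate with this tuning is therefore asymptotically minimax when $2\nu\alpha<1$. When $2\nu\alpha>1$, its risk exceeds that of the new kernels by the factor $(1+\alpha)^{2\nu}$.

## 6. Proofs of theorems

We begin with four lemmas. Write $V_\nu=(2\pi)^{-1}\int\omega^{2\nu}\hat k\,d\omega$, so that

$$K^{+(\nu,\nu)}(x,x)=V_\nu+\int_x^\infty g^{(\nu)}(s)^2ds. \tag{13}$$

**Lemma 6.1.** *Take a sequence of regular kernels such that $\sup_{x\ge0}|c^{(j)}(x)|=o(c(0)^{j+1})$ for each $j\ge1$, or take the pseudo-spline kernels with $p\to\infty$. With $a=c(0)$,*

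$$a^{-1}K^+(x/a,t/a)\to\mathcal J(x,t),$$

*uniformly on compact subsets of $[0,\infty)^2$, and the same holds for each partial derivative. Also $\|g^{(i)}\|_2^2=O(a^{2i+1})$ for each $i$.*

**Proof.** After rescaling we may assume $a=1$. Then $c\to1$ in $C^m[0,Z]$ for all $m$ and $Z$. Convolution is bounded and bilinear on this space, so (3) gives

$$g\to g_\infty,\qquad g_\infty(x)=\sum_{j\ge0}\frac{(-x)^j}{j!(j+1)!},$$

in the same sense. The power series of $J_0$ shows that

$$\mathcal J^{(i,j)}(0,0)=\frac{(-1)^{i+j}}{i!\,j!\,(i+j+1)}. \tag{14}$$

Comparing coefficients, we see that $\mathcal J$ and $g_\infty$ satisfy (6). For $x\ge t$, (6) integrates to

$$K^+(x,t)=g(x-t)-\int_0^tg(x-t+s)g(s)\,ds.$$

This and symmetry give the convergence. The last assertion follows from (13) at $x=0$. □

For the pseudo-spline kernel, the numbers $K^{+(i,i)}(0,0)$ are the squares of the sharp constants evaluated by Kalyabin (2004).

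For any sufficiently smooth $M(x,t)$, a telescoping sum gives

$$M^{(\nu,\nu)}(x,x)=(-1)^\nu M^{(2\nu,0)}(x,x)+\frac d{dx}\sum_{i=\nu}^{2\nu-1}(-1)^{i-\nu}M^{(i,2\nu-1-i)}(x,x). \tag{15}$$

Let $\Delta_\nu M$ be minus the value of the sum at $x=0$; thus $\Delta_0M=0$. For $\nu\ge1$, (14) yields

$$\Delta_\nu\mathcal J=\frac1{(2\nu)!}\sum_{i=\nu}^{2\nu-1}(-1)^{i-\nu}\binom{2\nu-1}i=\frac1{(2\nu)!}\binom{2\nu-2}{\nu-1}=\frac{A_\nu}2. \tag{16}$$

**Lemma 6.2.** *If $k$ is regular with compact support, or is a pseudo-spline kernel with $p>\nu$, then*

$$\beta_\nu:=\int_0^\infty x\,g^{(\nu)}(x)^2dx=\Delta_\nu K^++(-1)^\nu\int_0^\infty x\,c(x)k^{(2\nu)}(x)\,dx .$$

**Proof.** Here $g$ has compact support (Theorem 4.1) or decays exponentially. Integrating (15) with $M=B$ gives

$$\beta_\nu=\Delta_\nu B+(-1)^\nu\int_0^\infty x\,g\,g^{(2\nu)}dx.$$

Since $k$ is even, $\Delta_\nu B=\Delta_\nu K^+$. Multiplication by $x$ is a derivation for convolution, so (3) implies $xg=xc_+-(xc_+)*g$. The last integral is therefore

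$$\int_0^\infty xc(x)\Big\{g^{(2\nu)}(x)-\int_0^\infty g^{(2\nu)}(x+s)g(s)\,ds\Big\}dx.$$

By (5), the expression in braces is $k^{(2\nu)}(x)$. □

**Lemma 6.3.** *Let $F\in C^\nu[0,\infty)$ have bounded derivatives up to order $\nu$; polynomial growth is allowed in the pseudo-spline case. Put $v=H^*F$. On $(0,\infty)$,*

$$(F-K^+F)^{(\nu)}=HPv^{(\nu)}-\sum_{j<\nu}v^{(j)}(0)\,g^{(\nu-1-j)}.$$

**Proof.** Differentiate $(F-K^+F)(x)=v(x)-\int_0^xg(s)v(x-s)\,ds$ repeatedly. □

For $s>0$, let $\Gamma_s$ be the reproducing kernel of the space $\{F:\|F\|_\psi<\infty\}$ with squared norm

$$N_s(F)=\sigma^{-2}\sum_iF(x_i)^2+s\|F\|_\psi^2 .$$

Since $\int|2FF'|\le C\|F\|_\psi^2$, we have

$$\Big|\sum_iF(x_i)^2-n\int_0^1F^2\Big|\le C\|F\|_\psi^2. \tag{17}$$

The next lemma uses the familiar reduction to a product prior.

**Lemma 6.4.** *Let the errors be Gaussian, and let $s=s_n$ satisfy $\sum_i\Gamma_s(x_i,x_i)=o(s)$. Given $0<\epsilon<1$, for large $n$ there is a prior on $\mathcal F(\psi,L)$ whose Bayes risk for $f^{(\nu)}(x)$ is, for every $x$, at least*

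$$(1-\epsilon)\,(3\Gamma_{2s}-2\Gamma_s)^{(\nu,\nu)}(x,x).$$

**Proof.** Choose a basis $F_j$, orthonormal for $\|\cdot\|_\psi$, that diagonalizes the finite rank form $\sigma^{-2}\sum_iF(x_i)^2$, with eigenvalues $\lambda_j$. Then

$$\Gamma_s(x,t)=\sum_j\frac{F_j(x)F_j(t)}{\lambda_j+s}.$$

When $F=\sum\theta_jF_j$, the data reduce to independent $N(\sqrt{\lambda_j}\,\theta_j,1)$ variables. The number of $j$ with $\lambda_j\ge s$ is at most

$$2\sum_j\frac{\lambda_j}{\lambda_j+s}=2\sigma^{-2}\sum_i\Gamma_s(x_i,x_i)=o(s).$$

For the mean of a normal variable of variance one, there is a compactly supported prior with Bayes risk at least $1-\epsilon$. Give $\sqrt{\lambda_j}\theta_j$ this prior, independently, when $\lambda_j\ge s$, and put $\theta_j=0$ otherwise. Then $\sum\theta_j^2=o(1)$ uniformly on the support, so the prior is carried by $\mathcal F(\psi,L)$.

The posterior is a product measure, so the Bayes risk is at least $(1-\epsilon)\sum_{\lambda_j\ge s}F_j^{(\nu)}(x)^2/\lambda_j$. It remains to note that $3/(\lambda+2s)-2/(\lambda+s)$ is negative for $\lambda<s$, and at most $1/\lambda$ for $\lambda\ge s$. □

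**Proof of Theorem 3.1.** We first bound the tails uniformly in $p$. Put $\eta=\frac12\sin(\pi/2p)\ge1/(2p)$, $z=-\eta+i\omega$ and $z'=\eta+i\omega$. The maximum principle gives $|z'^p/Q(z')|\le1$, and

$$\frac{|z'+\rho_j|^2}{|z+\rho_j|^2}\le1+\frac{16\eta}{\operatorname{Re}\rho_j},\qquad\sum_j\frac\eta{\operatorname{Re}\rho_j}\le C\log(2p).$$

Hence $|z^p/Q(z)|\le(2p)^C$ on the line $\operatorname{Re}z=-\eta$. On the circle $|z|=2p$ the same quantity is at most $2$. Inverting (7) along the boundary of $\{|z|\le2p,\ \operatorname{Re}z\le-\eta\}$ gives

$$|g^{(j)}(x)|\le(2p)^{C+j}e^{-x/(2p)}. \tag{18}$$

By (5) and the definition of $B$, it follows that $|K_b^{+(\nu,0)}|\le(2p/b)^C$. For $x\le1/2$ it also follows that

$$\begin{aligned}|K_b^{(\nu,0)}(x,t)-K_b^{+(\nu,0)}(x,t)|&\le e_{p,b}&&(0\le t\le1),\\ |K_b^{+(\nu,0)}(x,t)|&\le e_{p,b}\,e^{-(t-1)/(2pb)}&&(t\ge1).\end{aligned} \tag{19}$$

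Extend $f$ to a function $F$ on $[0,\infty)$ by its Taylor polynomial of degree $p-1$ at $1$. By (19), replacing $(K_bf)^{(\nu)}$ by $(K_b^+F)^{(\nu)}$ on $[0,1/2]$ causes an error of at most

$$e_{p,b}\Big\{\|f\|_\infty+\sum_{j<p}(2pb)^{j+1}|f^{(j)}(1)|\Big\}.$$

This is of the required size, because $2pb\le1$.

To bound $(F-K_b^+F)^{(\nu)}$, rescale to $b=1$. By (7), $v=H^*F$ is obtained from $F^{(p)}$ by a Fourier multiplier of modulus $(1+\omega^{2p})^{-1/2}$. Thus $\|v^{(j)}\|_2\le\|F^{(p)}\|_2$ for $j\le p$, and $|v^{(j)}(0)|\le\sqrt2\|F^{(p)}\|_2$ for $j<p$. Lemma 6.1 gives $\|g^{(i)}\|_2\le Cp^{i+1/2}$ for $i<\nu$. By Lemma 6.3,

$$\|(F-K^+F)^{(\nu)}\|_2\le Cp^{(\nu-1/2)_+}\|F^{(p)}\|_2 .$$

Undoing the scaling produces the factor $b^{p-\nu}$. The interval $[1/2,1]$ is treated by reflection. □

**Proof of Theorem 3.2.** By (19) and symmetry, the double integral equals

$$2\int_0^{1/2}\!\int_0^\infty\big(K_b^{+(\nu,0)}\big)^2dt\,dx$$

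up to the stated error. By (8), $K_b^+=(1+b^{2p}\mathcal A)^{-1}$ for a nonnegative self-adjoint operator $\mathcal A$. Hence, as operators,

$$(K_b^+)^2=K_b^++\frac b{2p}\,\partial_bK_b^+ .$$

Together with (13), this shows that the inner integral at $x=by$ is

$$b^{-2\nu-1}\left[\Big(1-\frac{2\nu+1}{2p}\Big)\Big\{V_\nu+\int_y^\infty g^{(\nu)}(s)^2ds\Big\}+\frac{y\,g^{(\nu)}(y)^2}{2p}\right],$$

where $V_\nu=1/[2p\sin\{(2\nu+1)\pi/2p\}]$. Integrate in $x$, using (18) to extend the integrals involving $g$ to infinity. This gives the expansion.

To evaluate $\beta_\nu$, let $\xi$ have the equal mixture of the Cauchy laws with centers $\operatorname{Im}\rho_j$ and scales $\operatorname{Re}\rho_j$. Its characteristic function is $p^{-1}\sum_je^{-\rho_j|x|}$. By (7) and Lemma 6.2,

$$\beta_\nu=\Delta_\nu K^++\frac p2\Big[1_{\{\nu=0\}}-E\,\xi^{2\nu}\hat k(\xi)\Big].$$

The expectation lies in $[0,1]$. For $\nu\ge1$ the asymptotic formula now follows from Lemma 6.1, (16) and $c(0)\sim2p/\pi$.

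For $\nu=0$, note that $\xi$ and $1/\xi$ have the same law, because $|\rho_j|=1$. Since $\hat k(\omega)+\hat k(1/\omega)=1$, we get $E\hat k(\xi)=1/2$ and $\beta_0=p/4$. □

**Proof of Theorem 3.3.** Condition (10) implies

$$\Omega=n^{o(1)},\qquad\Omega\log\Omega=o(\Lambda),\qquad(\log n)^2=o(\Lambda),\qquad\Lambda\le\Omega\log n=o(\Omega^2). \tag{20}$$

The second relation follows from $\Lambda=(2/\pi)\int_0^\Omega\omega\psi'(\omega)d\omega$. The third holds because, for each $a$, eventually $2\psi\le\frac12\log n$ on $[0,a\log n]$. Integrating the first condition in (10) shows that, for fixed $\epsilon\in(0,1)$ and $a>0$ and all large $n$,

$$2\psi(\omega)\ge\log n+a\log\omega\quad(\omega\ge(1+\epsilon)\Omega),\qquad2\psi((1-\epsilon)\Omega)\le\log n-a\log\Omega. \tag{21}$$

*Step 1: construction of the kernel.* Fix $0<\epsilon<1/12$ with $2\nu\le1/\epsilon$. Constants $C$ may now depend on $\epsilon$, but those implied by $O(\epsilon)$ do not. Choose an even $q\in C_c^\infty(\mathbb R)$ such that

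$$0\le\hat q\le1-\frac\epsilon2,\qquad\hat q\ge1-\epsilon\ \text{ on }[-1,1],\qquad\int_{|\omega|>1}|\omega|^{1/\epsilon}\hat q\,d\omega\le\epsilon .$$

One may take for $\hat q$ the convolution of $(1-\epsilon/2)1_{[-1-r,1+r]}$, for small $r$, with a sufficiently concentrated even Schwartz density whose Fourier transform has compact support.

Put $\Omega_1=(1+\epsilon)\Omega$, $\delta=\epsilon\Lambda/\log n$ and $d=\log\{2/(1+\epsilon)\}$. Our target for $u$ is

$$u_*(\omega)=\big\{(\log n-2\psi(|\omega|))_++\epsilon\Lambda/\Omega\big\}1_{\{|\omega|\le\Omega_1\}}\le2\log n .$$

For $1\le j\le m=\lceil u_*(0)/d\rceil$, let $\omega_j$ be the larger of $\delta$ and $\sup\{\omega:u_*(\omega)>(j-1)d\}$. With $N=\lceil4\log n\rceil$, define

$$\Pi(\omega)=\prod_{j=1}^m\Big\{1-\tfrac12\hat q(\omega/\omega_j)\Big\},\qquad\chi(\omega)=\Pr\big\{\operatorname{Bin}(N,\hat q(\omega/\Omega_1))>N/2\big\},$$

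and set $\hat k=\chi\,(1-\Pi)$. The binomial tail is the device behind the maximally flat filters of Herrmann (1971).

The function $\hat k$ is a polynomial, without constant term, in dilates of $\hat q$. Hence $k$ is regular and has compact support, of radius at most

$$C\Big(\frac N{\Omega_1}+\sum_j\frac1{\omega_j}\Big)\le\frac{C\log n}\delta,$$

which tends to zero by (20).

*Step 2: estimates for the kernel.* Each factor of $\Pi$ is at most $e^{-d}$ on $[-\omega_j,\omega_j]$, so $\Pi\le e^{-u_*}$. On $[-\Omega_1,\Omega_1]$ we have $1-\chi\le(4\epsilon)^{N/2}\le n^{-2}$, and so $1-\hat k\le2e^{-u_*}$ there. With (20) and (21), this gives

$$\sup_\omega\,(1+\omega^2)^{\nu+1}\{1-\hat k(\omega)\}e^{-2\psi(|\omega|)}=O(n^{-1}\Lambda^{-a})\quad\text{for every }a. \tag{22}$$

It also gives $c(0)\ge\Lambda$ for large $n$.

In the other direction, $1-\hat k\ge\max(\Pi,1-\chi)$. Therefore $u\le(\log2)\sum_j\hat q(\omega/\omega_j)$. The definition of the $\omega_j$ implies

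$$2d\sum_j\omega_j\le\int u_*\,d\omega+2d\Omega_1+2md\delta\le2\pi\Lambda\{1+O(\epsilon)\}.$$

Since $\omega_j\le\Omega_1$, we conclude that

$$\Lambda\le c(0)\le\{1+O(\epsilon)\}\Lambda,\qquad\|c^{(i)}\|_\infty\le C_i\Lambda\Omega^i. \tag{23}$$

Thus Lemma 6.1 applies.

Markov's inequality gives $\hat k\le\min\{1,2\hat q(\omega/\Omega_1)\}$. Hence

$$V_\nu\le\{1+O(\epsilon)\}\frac{\Omega^{2\nu+1}}{\pi(2\nu+1)},\qquad\|k^{(2\nu)}\|_2\le C\Omega^{2\nu+1/2}. \tag{24}$$

As a function of the success probability $y$, the binomial tail satisfies $0\le d\chi/dy\le N(1-\chi)/(1-y)$. Consequently

$$|u'|\le\frac{|\chi'|}{1-\chi}+\frac{|\Pi'|}\Pi\le\frac{CN}{\Omega_1}\big|\hat q'(\omega/\Omega_1)\big|+\sum_j\frac{|\hat q'(\omega/\omega_j)|}{\omega_j}.$$

By Parseval's relation, $\|xc\|_2\le C\delta^{-1/2}\log n$. Using (24), $\delta\le\Omega$ and $\log n=o(\delta)$, we find

$$\int_0^\infty xc\,k^{(2\nu)}dx=o(\Omega^{2\nu+1}).$$

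Now (13), (16) and Lemmas 6.1 and 6.2 yield

$$\int_0^1K^{(\nu,\nu)}(x,x)\,dx=V_\nu+2\beta_\nu\le\{1+O(\epsilon)\}\left\{\frac{\Omega^{2\nu+1}}{\pi(2\nu+1)}+A_\nu\Lambda^{2\nu}\right\}. \tag{25}$$

At a fixed interior point, $K^{(\nu,\nu)}(x,x)=V_\nu$ for large $n$. At $x=z/\Lambda$, Lemma 6.1 and (23) show that

$$K^{(\nu,\nu)}(x,x)=\Lambda^{2\nu+1}\{\mathcal J^{(\nu,\nu)}(z,z)+O(\epsilon)\},$$

uniformly for bounded $z$.

*Step 3: the upper bound.* From $\hat k\le u$, Lemma 6.1 and the Cauchy–Schwarz inequality, $|K^{(i,j)}|\le C\Lambda^{i+j+1}=n^{o(1)}$ for fixed $i,j$. Replacing sums by integrals therefore changes the bias of (2) by at most $n^{-1+o(1)}\|F\|_\psi$, and its variance by at most $n^{-2+o(1)}$.

For $x\le1/2$ and large $n$, the function $K^+(x,\cdot)$ is supported in $[0,1]$ and equals $K(x,\cdot)$ there. Apply Lemma 6.3, noting that $|\hat v|^2=(1-\hat k)|\hat F|^2$. The integral form of the bias is at most

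$$C\Lambda^{\nu+1/2}\sum_{j\le\nu+1}\|v^{(j)}\|_2=o(n^{-1/2})\|F\|_\psi,$$

by (22). Reflection gives the same bound for $x\ge1/2$.

By Theorem 4.1, the operator $K-K^2$ is nonnegative. Its kernel is smooth, so

$$\int_0^1K^{(\nu,0)}(x,t)^2dt\le K^{(\nu,\nu)}(x,x).$$

We have shown that, uniformly in $x$,

$$\operatorname{Var}\tilde f_\nu(x)\le\frac{\sigma^2}n\{K^{(\nu,\nu)}(x,x)+o(1)\},\qquad\sup_{\|F\|_\psi\le1}\{E\tilde f_\nu(x)-F^{(\nu)}(x)\}^2=o(1/n). \tag{26}$$

Let $\epsilon=\epsilon_n$ tend to zero slowly enough. We obtain one sequence $k_n$ that gives the upper bounds in (11) and (12) for all $\nu$.

There is a further consequence. Write $F^{(\nu)}(x)$ as the mean of $\tilde f_\nu(x)$ minus its bias, and apply the Cauchy–Schwarz inequality. For $s\ge1$ this bounds $F^{(\nu)}(x)^2/N_s(F)$ by the sum of the two quantities in (26). Taking the supremum over $F$,

$$\Gamma_s^{(\nu,\nu)}(x,x)\le\frac{\sigma^2}n\{K^{(\nu,\nu)}(x,x)+o(1)\}. \tag{27}$$

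*Step 4: the lower bound.* Let $U=(\log n-3\log\Lambda-2\psi(|\omega|))_+$. Choose an even $u_0\in C_c^\infty$ with $(U-2)_+\le u_0\le U$. Let $k_0$ be the regular kernel with $\hat k_0=1-e^{-u_0}$, and use the subscript $0$ for the objects built from it.

By (20), $c_0(0)\sim\Lambda$. Lemma 6.1 applies, because $u_0$ is supported in $[-\Omega,\Omega]$. By (21), $\hat k_0(\Omega\omega)\to1$ for $|\omega|<1$, so

$$\frac1{2\pi}\int\omega^{2\nu}\hat k_0\,d\omega\sim\frac{\Omega^{2\nu+1}}{\pi(2\nu+1)}.$$

For $\phi\in L^2(0,1)$, put $h=\phi-K_0^+\phi$ on the half-line, and $F=T_0h$ on the line. Theorem 4.1 gives $F=K_0^+\phi$ on the half-line. Therefore

$$\int_0^\infty F^2+\langle h,T_0h\rangle=\langle\phi,F\rangle=\langle\phi,K_0^+\phi\rangle .$$

The symbol of $T_0$ is $e^{u_0}-1\le n\Lambda^{-3}e^{-2\psi}$, so $\|F\|_\psi^2\le n\Lambda^{-3}\langle h,T_0h\rangle$. For $s\le2\Lambda^2$ and large $n$, (17) now gives

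$$N_s(F)\le(n/\sigma^2)\langle\phi,K_0^+\phi\rangle.$$

Since $\langle\phi,F\rangle^2\le\langle\phi,\Gamma_s\phi\rangle N_s(F)$, it follows that $\Gamma_s\ge(\sigma^2/n)K_0^+$ as operators on $L^2(0,1)$. Both kernels are smooth, so

$$\Gamma_s^{(\nu,\nu)}(x,x)\ge\frac{\sigma^2}nK_0^{+(\nu,\nu)}(x,x). \tag{28}$$

The argument also applies after reflection, with $1-x$ in place of $x$ on the right.

By (13) and Lemma 6.1, the right side of (28) is asymptotically at least the corresponding expression in (12). For the integrated risk, use (13) on $[Z/\Lambda,1-Z/\Lambda]$ and Lemma 6.1 on the two remaining intervals, and then let $Z\to\infty$. This gives the expression in (11), provided that

$$\int_0^\infty\mathcal J^{(\nu,\nu)}(z,z)\,dz\ge A_\nu/2\qquad(\nu\ge1).$$

To verify this, note that the integrand is nonnegative and has derivative $-g_\infty^{(\nu)}(z)^2$. The integral is therefore at least

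$$\int_0^\infty z\,g_\infty^{(\nu)}(z)^2dz=2^{2\nu-1}\int_0^\infty y^{1-2\nu}J_{\nu+1}(y)^2dy=\frac{(2\nu-2)!}{\{(\nu-1)!\}^2(2\nu)!}=\frac{A_\nu}2,$$

by the Weber–Schafheitlin integral [Watson (1944), Section 13.41].

Take $s=\Lambda^2$. By (27) and (28), both $\Gamma_s$ and $\Gamma_{2s}$ have the integrated and pointwise asymptotics in (11) and (12). Also (27) gives $\sum_i\Gamma_s(x_i,x_i)=O(\Lambda)=o(s)$. Lemma 6.4 completes the proof. □

**Proof of Theorem 3.4.** For $\ell,\tau>0$, let $G_\ell$ be the reproducing kernel for the squared norm $\int_0^\ell F^2+\tau^{-1}\|F\|_\psi^2$. On $[0,\ell]$ it is the kernel of $T_\ell(1+T_\ell)^{-1}$, where $T_\ell$ is now the compression of the convolution operator with symbol $\tau e^{-2\gamma|\omega|}$. We study $G_1$ as $\tau\to\infty$.

We use three classical identities, associated with Krein, Bellman and Sobolev; see Kailath (1974) for background:

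$$\partial_\ell G_\ell(x,t)=-G_\ell(x,\ell)G_\ell(\ell,t), \tag{29}$$

$$(\partial_x+\partial_t)G_\ell(x,t)=G_\ell(x,\ell)G_\ell(\ell,t)-G_\ell(x,0)G_\ell(0,t), \tag{30}$$

and $\partial_\ell\log\det(1+T_\ell)=G_\ell(\ell,\ell)=G_\ell(0,0)$. Here (29) is the resolvent identity for a moving endpoint, and (30) follows by translating both endpoints.

We also use the following theorem of Widom (1964). The decreasing eigenvalues $\mu_j$ of $\tau^{-1}T_\ell$ satisfy

$$-\log\mu_j\sim\frac j{\theta(\ell)},\qquad\theta(\ell)=\frac{\mathbf K(\tanh(\pi\ell/4\gamma))}{\pi\,\mathbf K(\operatorname{sech}(\pi\ell/4\gamma))}.$$

It gives

$$\int_0^\ell G_\ell(x,x)\,dx\sim\theta(\ell)\log\tau,\qquad\log\det(1+T_\ell)\sim\tfrac12\theta(\ell)(\log\tau)^2.$$

By (29), the logarithm of the determinant is concave in $\ell$, so the second relation may be differentiated. Using Legendre's relation to compute $\theta'$, we obtain

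$$G_\ell(0,0)\sim\tfrac12\theta'(\ell)(\log\tau)^2,\qquad\tfrac12\theta'(1)=\frac\pi{16\gamma\kappa\,\mathbf K(\kappa')^2}. \tag{31}$$

*Step 1: a bound at the endpoint.* Put

$$m_{ij}(\ell)=(\log\tau)^{-2(i+j+1)}G_\ell^{(i,j)}(0,0).$$

These matrices are nonnegative definite and decrease in $\ell$ in the matrix order.

Functions with $\|F\|_\psi\le1$ are analytic and uniformly bounded on $|\operatorname{Im}z|\le\gamma/2$. Their expansions in the orthonormal Legendre polynomials $L_r$ of $[0,1/2]$ therefore converge geometrically, together with each derivative. Keep $N=\lceil a\log\tau\rceil$ terms, with $a$ large and depending only on $\gamma$. The Cauchy–Schwarz inequality gives

$$G_{1/2}^{(i,i)}(0,0)\le\sum_{r<N}L_r^{(i)}(0)^2+o(1)\sim\frac{(2N^2)^{2i+1}}{(2i+1)(i!)^2}.$$

Hence, with $C$ independent of $i$ and of $\ell\ge1/2$,

$$\limsup_{\tau\to\infty}m_{ii}(\ell)\le C^{2i+1}/(i!)^2. \tag{32}$$

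Each $x\in[0,1]$ is an endpoint of a subinterval of length $1/2$. By monotonicity in the interval, $|G_1^{(i,j)}|=O((\log\tau)^{2(i+j+1)})$ uniformly on $[0,1]^2$.

*Step 2: the limit at the endpoint.* By (29),

$$\int_{1/2}^2G_\ell^{(i,0)}(0,\ell)^2d\ell\le G_{1/2}^{(i,i)}(0,0)=O((\log\tau)^{4i+2}).$$

So every sequence $\tau\to\infty$ has a subsequence along which $G_\ell^{(i,0)}(0,\ell)=o((\log\tau)^{2i+2})$ for all $i$ and almost all $\ell\in[1/2,2]$. Fix such an $\ell$. By (30), (31) and (32), any limit point $(m_{ij})$ of the array is symmetric and satisfies

$$m_{i+1,j}+m_{i,j+1}=-m_{i0}m_{j0},\qquad|m_{i0}|\le C^{i+1}/i!,\qquad m_{00}=\theta'(\ell)/2. \tag{33}$$

The function $Y(w)=1-\sum_im_{i0}w^{i+1}$ is thus entire and of exponential type. An alternating sum of the first relation in (33) over $i+j=r$ gives

$$\{1+(-1)^r\}m_{r+1,0}=-\sum_{i+j=r}(-1)^im_{i0}m_{j0}.$$

These equations say that $Y(w)Y(-w)=1$. Hence $Y$ has no zeros, and Hadamard's theorem gives $Y(w)=e^{-m_{00}w}$. This determines the $m_{i0}$, and (33) then determines the whole array:

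$$m_{ij}=\{\theta'(\ell)/2\}^{i+j+1}\mathcal J^{(i,j)}(0,0).$$

The right side is continuous in $\ell$. By monotonicity the convergence holds at $\ell=1$ as well, and hence along the full sequence.

*Step 3: the integrated kernel.* Let $\nu\ge1$. Integrate (15), using the symmetry of $G_1$ about $1/2$:

$$\int_0^1G_1^{(\nu,\nu)}(x,x)\,dx=2\Delta_\nu G_1+\operatorname{tr}\{T'(1+T_1)^{-1}\}.$$

Here $T'$ is the compression to $(0,1)$ of the operator with symbol $\tau\omega^{2\nu}e^{-2\gamma|\omega|}$. Splitting this symbol at $|\omega|=\gamma^{-1}\log\tau$ shows that the trace is nonnegative and at most

$$(\gamma^{-1}\log\tau)^{2\nu}\int_0^1G_1(x,x)\,dx+O(1)=o((\log\tau)^{4\nu}).$$

By Step 2 and (16),

$$\int_0^1G_1^{(\nu,\nu)}(x,x)\,dx\sim A_\nu\big\{\tfrac12\theta'(1)(\log\tau)^2\big\}^{2\nu}.$$

*Step 4: the risk.* Use $G_1$ in (2), with $\tau=n\log n$. Quadrature errors are negligible by Step 1. The reproducing property bounds $\int_0^1G_1^{(\nu,0)}(x,t)^2dt$ by $G_1^{(\nu,\nu)}(x,x)$, and the squared bias by $L^2\tau^{-1}G_1^{(\nu,\nu)}(x,x)$. This proves the upper bounds.

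For the lower bounds take $s=(\log n)^3$. By (17), each of $\Gamma_s$ and $\Gamma_{2s}$ lies, in the order of nonnegative definite kernels, between two kernels $(\sigma^2/n)G_1$ with $\log\tau\sim\log n$. In particular $\sum_i\Gamma_s(x_i,x_i)=O((\log n)^2)=o(s)$, and Lemma 6.4 applies. □

**Proof of Theorem 4.1.** The operators $H$ and $H^{-1}$ are convolutions with the convolution exponentials of $-c_+$ and $c_+$. Both therefore move supports only to the right. Also $1+T=(HH^*)^{-1}$, and all these operators commute. Since $H=(HH^*)(H^*)^{-1}$ and $HH^*f=f-k*f$, the function $g$ vanishes to the right of the support of $k$.

Let $P_-$ and $P_+$ be multiplication by the indicators of $(-\infty,0)$ and $(1,\infty)$. For $f\in L^2(0,1)$, put

$$h=HH^*f-HP_-H^*f-H^*P_+Hf .$$

On $(0,1)$ this equals $f-Kf$. The first two terms combine to $H(1-P_-)H^*f$, which vanishes on $(-\infty,0)$. So does the third term, because $r\le1$. By symmetry $h$ also vanishes on $(1,\infty)$. Now

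$$(1+T)h=f-(H^*)^{-1}P_-H^*f-H^{-1}P_+Hf,$$

and the last two terms vanish on $(0,1)$. Thus $(1+T_I)(1-K)f=f$, as required. For the half-line, omit the terms containing $P_+$; no condition on the support is then needed. □

**Proof of Corollary 5.1.** For $f\in\mathcal F(\psi,L)$,

$$b^p\|f^{(p)}\|_2\le L\sup_{\omega>0}(b\omega)^pe^{-\gamma\omega^\alpha}=Le^{-p/\alpha}\le Ln^{-1/2},$$

and similarly $\sum_{j<p}\|f^{(j)}\|_\infty\le e^{Cp\log p}$. Since $\alpha<1/2$, we have $p\log p=o(1/(pb))$. Theorem 3.1 therefore bounds the integrated squared bias by $Cp^{(2\nu-1)_+}b^{-2\nu}/n$. This is negligible in comparison with the variance given by Theorem 3.2. Quadrature errors are negligible by (5) and (18). Finally, $b^{-1}\sim\Omega$ and $2p/(\pi b)\sim(1+\alpha)\Lambda$. □
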